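# Minimax Planning and Control of Battery Storage for Primary Frequency Control Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery energy storage system (BESS) for primary frequency control (PFC) is often designed by measuring the distribution and correlations of the regulation requests and then treating the requests as independent. We determine what the measurements guarantee by themselves. Assume that the requests have finite variance, a summable and strictly realizable autocovariance, an unbounded tail with at most linear mean excess, and a nondegenerate mean. Over all stationary signals with these statistics, we prove that the minimax long-run cost of having a finite capacity $C$ is asymptotic to $\Delta\sigma^2(\ln b_C)^2/(2\pi^2C)$. Here $\Delta$ is the sum of the two failure prices, $\sigma^2$ is the long-run variance, and $b_C$ is the request size whose expected exceedance is $1/C$. A closed-form state-of-charge (SoC) range, which uses no statistics, attains this cost, and perfect foresight does not improve the constant. We deduce the asymptotically optimal capacity. We also give an explicit cost bound at every capacity, and the exact orders for classes of bounded and long-memory signals.

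## Nomenclature

| Symbol | Meaning |
|---|---|
| $C$, $\eta$ | energy capacity, one-way efficiency |
| $c_e$, $c_p$, $c_b$ | electricity price, penalty rate, capital cost rate |
| $m_n$, $\bar m$ | recharging budget in stage $n$, and its mean |
| $w_n$ | signed PFC energy in stage $n$ |
| $P$, $\mu$, $r_k$ | law, mean and autocovariance of $w_n$ |
| $x_n$, $u_n$ | stored energy, recharged energy |
| $D_n$, $O_n$ | deficit, overflow |

## I. Introduction

A BESS that sells PFC must absorb or supply energy whenever the grid frequency leaves a dead band, and it is penalized when it is too full or too empty to do so. Between excursions it can correct its SoC by trading with the grid. The owner must choose the correction rule and the size of the battery, usually from recorded frequency data.

Early designs used an SoC range tuned by simulation [2]. Zhang, Zhao, Tang and Low [1] gave this practice a theoretical basis. For independent, identically distributed (i.i.d.) excursions, they showed that a fixed range is optimal and that the operating cost is decreasing and convex in the capacity. Several batteries were treated in [3]. The range in [1] is computed numerically, and the rate at which the cost decreases is not determined. Independence is supported there by the observation that measured correlations are close to zero.

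This leaves a basic question. *How should the battery be controlled, and how large must it be, if only a distribution and an autocorrelation are known?*

Existing methods do not answer it. Fourier methods size storage for a recorded signal [4]. Probabilistic formulas assume a Gaussian input [5] or require its asymptotic moment generating function [6]. In queueing theory, Hajek and He [7] showed that inputs with the same mean and autocorrelation can behave very differently, and Whitt and You [8] built approximations from second-order data. To our knowledge, the sharp worst case for a given distribution and autocorrelation has not been found.

We study this question in the physical model of [1], under the long-run average cost. Our contributions are the following.

- We find the minimax cost for large capacity, including its constant, for short-memory requests with a regular unbounded tail (Theorem 1, under Assumptions A1–A3). The autocorrelation enters only through the long-run variance, and the tail only through one logarithm.
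- We show that this cost is attained by an explicit state-invariant range that depends only on $\eta$ and $c_e/c_p$. We bound the cost of this range at every capacity (Proposition 1). We also prove that it is order-optimal for classes of bounded and long-memory signals (Proposition 2).
- We obtain the optimal capacity when the capital cost $c_b$ is small (Theorem 2). For uncorrelated exponential requests it has order $c_b^{-1/2}\ln\ln(1/c_b)$. The i.i.d. model of the same data recommends only $O(\ln(1/c_b))$.

Several ideas come from earlier work. The logarithm has the same origin as in the Rademacher–Menshov inequality [9], and the factor $\pi^{-1}\ln$ is familiar from triangular truncation [10]. Narayanan [11] built pairwise independent walks with a large maximum by biasing the steps harmonically and cancelling the remaining correlations by mixing. Our lower bound follows that outline, but must match a general law and autocovariance without losing a constant factor. It also uses the Gaussian quantile coupling of [12]. A shadow price that is linear in the SoC is standard in Lyapunov-based storage control [13].

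Sections II and III give the model and the problem. Sections IV and V treat control and planning, Section VI gives examples, and Section VII concludes.

## II. System Model

### A. System Timeline

As in [1], stage $n$ consists of an idle interval followed by an excursion. Let $m_n\ge0$ be the length of the idle interval multiplied by the power rating. The excursion asks for an energy $X_n\ge0$ at the grid side. Measured inside the battery, the request is $w_n=\eta X_n$ for over-frequency and $w_n=-X_n/\eta$ for under-frequency, where $0<\eta\le1$.

### B. BESS Operation

The stage starts with stored energy $x_n\in[0,C]$. During the idle interval the controller adds $u_n$, subject to $|u_n|\le m_n$ and $y_n=x_n+u_n\in[0,C]$. Then
$$D_n=(-y_n-w_n)^+,\qquad O_n=(y_n+w_n-C)^+,$$
$$x_{n+1}=x_n+u_n+w_n+D_n-O_n.\tag{1}$$

Assume $0<c_e<\eta^2c_p$, so that recharging is cheaper than failing. Define four prices $a_0<a_1\le a_2<a_3$ by
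$$a_0=-c_p/\eta,\qquad a_1=\eta c_e,\qquad a_2=c_e/\eta,\qquad a_3=\eta c_p.$$
Put $g_j=a_j-a_{j-1}$ and $\Delta=a_3-a_0=(\eta+1/\eta)c_p$. The stage cost of [1] is
$$c(u_n)+a_3D_n-a_0O_n,\qquad c(u)=a_2u^+-a_1(-u)^+.$$

## III. Problem Formulation

Fix a law $P$ with mean $\mu$ and an autocovariance $(r_k)$. Fix also the law of a stationary sequence $(m_n)$ with mean $\bar m$ and $\operatorname{Var}(m_1+\dots+m_n)=O(n)$. Let $\mathcal S$ be the set of all strictly stationary sequences $(m_n,w_n)_{n\in\mathbb Z}$ in which $(m_n)$ has this law and
$$w_0\sim P,\qquad \operatorname{Cov}(w_0,w_k)=r_k\quad\text{for all }k.$$
No other restriction is placed on the dependence.

Let $a_*=a_2$ if $\mu\le0$ and $a_*=a_1$ otherwise. Define the *excess cost*
$$e_n=c(u_n)-a_*u_n+(a_3-a_*)D_n+(a_*-a_0)O_n\ \ge0.\tag{2}$$
By (1), the stage cost is $e_n-a_*w_n+a_*(x_{n+1}-x_n)$. The long-run operating cost is therefore $-a_*\mu+G$, where
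$$G=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{n=0}^{N-1}e_n.$$
The term $-a_*\mu$ settles the mean energy imbalance and is the same for every design. We study
$$G^*(C)=\inf_{\text{causal policies}}\ \sup_{\mathcal S}G,\qquad G^{\rm pf}(C)=\sup_{\mathcal S}\ \inf_{\text{all feasible controls}}G.$$
In $G^{\rm pf}$ the controller has perfect foresight.

The following assumptions are invoked where needed.

**A1.** $P$ is the law of $\eta X$ with probability $p\in(0,1)$ and of $-X/\eta$ with probability $1-p$, where $X\ge0$ and $0<\mathbb EX^2<\infty$. Moreover $|\mu|<\bar m$, and $\mu\ne0$ if $\eta<1$.

**A2.** $\sum_k|r_k|<\infty$, and $r$ is *strictly realizable*: for some $\delta_0>0$, a stationary sequence with marginal $P$ has covariance $(1+\delta_0)r_k$ at every lag $k\ge1$.

**A3.** $X$ is unbounded, and $\mathbb E[X-x\mid X>x]\le\omega x$ for some $\omega>0$ and all large $x$.

In A1, conversion losses give $\mu<0$ when $p=1/2$. Assumption A2 always holds for uncorrelated requests. It implies
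$$\sigma^2:=r_0+2\sum_{k\ge1}r_k\ \ge\ \frac{\delta_0r_0}{1+\delta_0}>0.$$
Assumption A3 holds for exponential, Weibull, lognormal and Pareto tails.

Finally, with the unit of energy fixed, let
$$R(x)=\mathbb E(X-x)^+,\qquad b_C=\min\{b\ge4:R(b)\le1/C\},\qquad \Lambda_C=\ln b_C.$$
Finite variance gives $xR(x)\to0$, so $b_C=o(C)$. Under A3 we have $b_C\to\infty$, and $R(b_C)=1/C$ for large $C$. Since $R'(x)=-\Pr(X>x)$ almost everywhere, A3 also implies that
$$x^{1/\omega}R(x)\ \text{ is nonincreasing for large }x.\tag{3}$$

## IV. Optimal BESS Control

Consider the SoC range
$$\pi_{low}=\frac{\eta^2-c_e/c_p}{1+\eta^2},\qquad \pi_{high}=\frac{\eta^2(1-c_e/c_p)}{1+\eta^2}.\tag{4}$$
The *range policy* moves the SoC toward this range at full power until it arrives or the idle interval ends. It does nothing inside the range. Let $G^{\rm r}(C)$ be the supremum of its excess cost over $\mathcal S$. Clearly $G^{\rm pf}\le G^*\le G^{\rm r}$.

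**Theorem 1.** *Under A1–A3, as $C\to\infty$,*
$$G^{\rm pf}(C)\sim G^*(C)\sim G^{\rm r}(C)\sim\frac{\Delta\,\sigma^2\Lambda_C^2}{2\pi^2\,C}.\tag{5}$$
*The same holds if $\mathcal S$ is restricted to signals in which $(m_n)$ and $(w_n)$ are independent.*

To prove the theorem, we first express the cost of the range policy on each sample path through a shadow price. Let
$$\varphi(x)=a_3-\Delta x/C,\qquad \theta_j=C(a_3-a_j)/\Delta.$$
The *thresholds* $\theta_3,\theta_2,\theta_1,\theta_0$ equal $0,\ C\pi_{low},\ C\pi_{high},\ C$, and $\varphi(\theta_j)=a_j$.

Fix a horizon $N$ and interpolate the stored energy continuously. On $[n,n+\frac12]$ it moves linearly from $x_n$ to $y_n$. On $[n+\frac12,n+1]$ the request $w_n$ arrives at a constant rate, and deficit or overflow accrues at the boundary. On $[N,N+1]$ the path moves linearly to a nearest threshold.

Let $\lambda^0(t)$ be the value of $\varphi$ at the first threshold visited at or after time $t$. This is a step function whose jumps join adjacent prices. Call its maximal intervals of constancy *runs*. A run with value $a_j$ ends at a time when $x=\theta_j$.

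A *coarsening* $\lambda$ of $\lambda^0$ is obtained as follows. Keep a set of runs that includes the last run and all runs with value $a_0$ or $a_3$. Give every other run the value of the next kept run. In particular, $\lambda^0$ is a coarsening of itself. For a coarsening, define:

- $Q$, the sum of its squared jumps;
- $\iota_n$, the mean of $c(u_n)-\lambda(t)u_n$ over the first half of stage $n$;
- $\zeta_n$, the mean of $\lambda(t)-a_*$ over the second half of stage $n$.

Let $d(a)$ be the distance from $a$ to $[a_1,a_2]$. In pathwise statements, $O(1)$ is bounded independently of $N$ and of the path.

**Lemma 1.** *Under the range policy, every coarsening satisfies*
$$\sum_{n=0}^{N-1}e_n=\sum_{n=0}^{N-1}(\iota_n-\zeta_nw_n)-\frac{C}{2\Delta}Q+O(1).\tag{6}$$
*Moreover,*
$$c(u_n)-\lambda^0(t)u_n=-m_n\,d(\lambda^0(t))\qquad\text{for }n<t<n+\tfrac12.\tag{7}$$

*Proof.* Let $t_1<t_2<\cdots$ be the right endpoints of the kept runs, and let $t_0=0$. On $(t_{i-1},t_i]$ we have $\lambda=\varphi(x(t_i))$. If $\Phi'=\varphi$, then
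$$\int_{t_{i-1}}^{t_i}\lambda\,dx=\Phi(x(t_i))-\Phi(x(t_{i-1}))-\frac{\Delta}{2C}\big(x(t_i)-x(t_{i-1})\big)^2.$$
For $i\ge2$, $|x(t_i)-x(t_{i-1})|$ is $C/\Delta$ times the size of the jump of $\lambda$ at $t_{i-1}$. Summing gives
$$\int_0^N(\lambda-a_*)\,dx=-\frac{C}{2\Delta}Q+O(1).$$
Deficit accrues only when $\lambda=a_3$, and overflow only when $\lambda=a_0$. By (1) and (2), stage $n$ therefore contributes $e_n-\iota_n+\zeta_nw_n$ to this integral. This proves (6).

For (7), suppose $x_n<\theta_2$. If the target is reached, then $\lambda^0(t)=a_2$ and both sides vanish. Otherwise $u_n=m_n$ and $\lambda^0(t)\in\{a_2,a_3\}$, so both sides equal $-m_n(\lambda^0(t)-a_2)$. The case $x_n>\theta_1$ is symmetric. Inside the range, $u_n=0$ and $\lambda^0(t)\in\{a_1,a_2\}$. ∎

Identity (6) shows that a signal causes cost only by correlating with the shadow price, and that each jump of the price offsets an amount of order $C$. Appendix A bounds the possible correlation and obtains the following.

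**Lemma 2.** *Assume A1 and $\sum|r_k|<\infty$. Then $G^{\rm r}(C)=O(\Lambda_C^2/C)$. If $X$ is unbounded, then*
$$\limsup_{C\to\infty}\,C\,G^{\rm r}(C)/\Lambda_C^2\le\Delta\sigma^2/(2\pi^2).$$

Appendix B constructs signals in $\mathcal S$ that match this bound.

**Lemma 3.** *Assume A1–A3 and let $0<\beta<\sigma^2$. For large $C$ there is a signal in $\mathcal S$, with $(m_n)$ independent of $(w_n)$, on which every feasible control of a battery of capacity at most $C$ has*
$$G\ge(1-o(1))\,\Delta\beta\Lambda_C^2/(2\pi^2C).$$

*Proof of Theorem 1.* Combine Lemmas 2 and 3 with $G^{\rm pf}\le G^*\le G^{\rm r}$, and let $\beta\uparrow\sigma^2$. ∎

The convergence in (5) can be slow, so we also give a bound for finite capacity. Define
$$z_{1,n}=w_n-m_n,\qquad z_{2,n}=-\operatorname{sgn}(\mu)\,w_n,\qquad z_{3,n}=-w_n-m_n.$$
Let $\mu_j=-\mathbb Ez_{j,0}$ and $V_j(n)=\operatorname{Var}(z_{j,1}+\dots+z_{j,n})$. Under A1, $\mu_j>0$ whenever $g_j>0$.

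**Proposition 1.** *Under A1, for every $C>0$ and every signal in $\mathcal S$, the range policy satisfies*
$$G\le\sum_{j:\,g_j>0}\ \inf_{L\in\mathbb Z_{\ge0}}\left\{\frac{g_jV_j(2^L)}{4^{L+1}\mu_j}+\frac{\Delta}{2C}\Big(\sqrt{\mathbb Ew_0^2}+\sum_{i=0}^{L-1}\sqrt{2^{-i}V_j(2^i)}\Big)^2\right\}.\tag{8}$$

*Proof.* Spread $m_n$ uniformly over the first half of stage $n$ and $w_n$ over the second half. This defines measures $dz_j$. Within $[0,N]$, let $U_1=\{\lambda^0=a_0\}$ and $U_3=\{\lambda^0=a_3\}$. Let $U_2=\{\lambda^0\le a_1\}$ if $\mu<0$, and $U_2=\{\lambda^0\ge a_2\}$ otherwise.

Suppose $U_j$ consists of $n_j$ intervals. Then $Q=2\sum_jn_jg_j^2+O(1)$ for $\lambda^0$, and Lemma 1 gives
$$\sum_ne_n=\sum_j\Big(g_j\int_{U_j}dz_j-\frac{C}{\Delta}\,g_j^2n_j\Big)+O(1).\tag{9}$$

Split each interval into aligned dyadic blocks of $2^L$ stages, at most two aligned blocks of each smaller dyadic length, and at most two partial stages. A block of length $2^L$ with centered sum $S$ contributes $S-\mu_j2^L\le S^2/(4\mu_j2^L)$. Summing this bound over all such blocks in $[0,N]$ and taking expectations gives the first term of (8).

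By the Cauchy–Schwarz inequality, the remaining pieces contribute at most $\sqrt{2n_j}\,Y$, where
$$Y=\Big(\sum_{n=0}^{N-1}w_n^2\Big)^{1/2}+\sum_{i<L}\Big(\sum_{\text{blocks of length }2^i}S^2\Big)^{1/2}.$$
Now $g_j\sqrt{2n_j}\,Y-Cg_j^2n_j/\Delta\le\Delta Y^2/(2C)$. Minkowski's inequality bounds $\mathbb EY^2$ and gives the second term. ∎

The same policy is order-optimal in two further regimes. The proof is in Appendix C.

**Proposition 2.** *Assume A1 and $\Pr(|w_0|>\bar m)>0$. Then $G^{\rm pf}$, $G^*$ and $G^{\rm r}$ all have exact order*

*(a) $1/C$, if A2 holds and $X$ is bounded;*

*(b) $C^{-\gamma}$, if $(r_k)_{k\ge0}$ is convex and $r_k\asymp k^{-\gamma}$ with $0<\gamma<1$.*

*Remark 1.* The signals in Lemma 3 are mixtures, so they are not ergodic. For uncorrelated requests this is inessential. Concatenate independent copies of a long finite segment, with a uniform phase. The resulting request sequence is ergodic and uncorrelated, has marginal $P$, and retains all but an arbitrarily small fraction of the swings counted in Appendix B.

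## V. Optimal BESS Planning

Let $c_b$ be the capital cost per unit of capacity per stage. A stage is very short compared with the life of a battery, so we consider small $c_b$. The planner minimizes $c_bC+G^*(C)$.

**Theorem 2.** *Assume A1–A3. Let $\bar\Lambda$ be the value of $\Lambda_C$ at $C=c_b^{-1/2}$, and put*
$$C_0=\frac{\sigma\bar\Lambda}{\pi}\sqrt{\frac{\Delta}{2c_b}}.\tag{10}$$
*As $c_b\to0$,*
$$\inf_C\,\{c_bC+G^*(C)\}\sim2c_bC_0.$$
*The range policy with capacity $C_0$ attains this value asymptotically. Every asymptotically optimal capacity is $(1+o(1))C_0$.*

*Proof.* By (3), $b_C\le b_{tC}\le t^\omega b_C$ for $t\ge1$ and large $C$. Hence $\Lambda_{tC_0}=\bar\Lambda+O(\ln\bar\Lambda)$ uniformly for $t\in[\frac13,3]$. By Theorem 1, the total cost at capacity $tC_0$ is
$$(1+o(1))\,c_bC_0\,(t+1/t),$$
both for the minimax value and for the range policy. The function $t+1/t$ has its unique minimum at $t=1$.

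A capacity above $3C_0$ has capital cost at least $3c_bC_0$. A capacity below $C_0/3$ has $G^*\ge(3-o(1))c_bC_0$ by Lemma 3. ∎

## VI. Examples

With the parameters used in [1], namely $\eta=0.8$ and $c_e/c_p=0.01$, the range (4) is approximately $[0.384,\,0.386]$. Like the range in [1], it shrinks to a point as $\eta\to1$ or $c_e/c_p\to0$.

The tail factor in (5) is easy to evaluate.

| Request size $X$ | $\Lambda_C\sim$ |
|---|---|
| exponential | $\ln\ln C$ |
| lognormal, $\operatorname{Var}\ln X=s^2$ | $s\sqrt{2\ln C}$ |
| $\Pr(X>x)\asymp x^{-\alpha}$, $\alpha>2$ | $(\ln C)/(\alpha-1)$ |

For comparison, suppose that the stages are i.i.d. and $X$ is exponential. In (9), a bounded number of intervals start in each stage. Each contributes at most $g_j(M-Cg_j/\Delta)^+$, where $M$ is the supremum of $\int dz_j$ over intervals starting in that stage. The drift is negative, so the Chernoff bound gives $M$ an exponential tail. Thus $G$ decays exponentially in $C$, and the optimal capacity is $O(\ln(1/c_b))$.

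With the same distribution and the same zero correlations, but without independence, Theorem 2 gives a capacity of order $c_b^{-1/2}\ln\ln(1/c_b)$.

## VII. Conclusions

Under A1–A3, a state-invariant SoC range remains asymptotically minimax when independence is dropped, and it has a closed form. The capacity recommended by the i.i.d. model, however, is not justified by a distribution and an autocorrelation. Those data justify the cost (5) and the capacity (10).

We have not determined the constants in Proposition 2. The exactly balanced lossy case ($\mu=0$, $\eta<1$), time-varying prices and degradation are also not covered.

## Appendix A: Proof of Lemma 2

Fix a small $\delta>0$ and write $b=b_C$, $\Lambda=\Lambda_C$. Set
$$\ell=\lceil\delta C/b\rceil,\qquad \tau=\lceil b\rceil\,\ell.$$
As $C\to\infty$ we have $\ell\to\infty$, and eventually $\delta C\le\tau\le3\delta C$. The constants $c_1,c_2,c_3$ below do not depend on $C$, $\delta$, $N$ or the signal.

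We apply Lemma 1 to two coarsenings. One is $\lambda^0$. The other, $\lambda^1$, discards every run with value $a_1$ or $a_2$ that is shorter than $\tau$, except the last run. Let $Q_0$ and $Q_1$ be their sums of squared jumps.

Call $0$, $N$ and the jump times of $\lambda^0$ *break points*, and let $J$ be two plus the number of jumps. Set $\zeta_n=\iota_n=0$ outside $0\le n<N$. Write $(A_hw)_n=(w_n+\dots+w_{n+h-1})/h$. The sum on the right of (6) equals
$$-\sum_n\zeta_n(w-A_\ell w)_n+\sum_n\big[(A_\tau\iota)_n-\zeta_n(A_\tau w)_n\big]-\sum_n\zeta_n(A_\ell w-A_\tau w)_n.\tag{11}$$
We bound these three sums in turn.

**Step 1: short time scales.** In the first sum, the coefficient of $w_n$ has modulus at most $\Delta$. It vanishes unless $[n-\ell+1,n+1]$ contains a break point. Also $\mathbb E(|w_n|-b/\eta)^+\le R(b)/\eta\le1/(\eta C)$. The first sum is therefore at most $\Delta(\ell+1)Jb/\eta\le2\Delta\tau J/\eta$, plus a nonnegative term with mean at most $\Delta(N+\ell)/(\eta C)$.

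**Step 2: long time scales.** Let $\kappa=\bar m-|\mu|$ if $\eta=1$, and $\kappa=\min(\bar m-|\mu|,|\mu|)$ otherwise. For each of the four prices $a$,
$$-\mu(a-a_*)-\bar m\,d(a)\le-\kappa|a-a_*|,\qquad d(a)\le|a-a_*|.$$
Put $Y_n=|(A_\tau w)_n-\mu|+|(A_\tau m)_n-\bar m|$, so that $\mathbb EY_n^2=O(1/\tau)$.

Only terms with $-\tau<n<N$ occur in the second sum. If $[n,n+\tau]$ contains no break point, then $\lambda^1=\lambda^0$ is constant there. By (7), the $n$th term is then at most
$$|\zeta_n|(Y_n-\kappa)\le\Delta Y_n^2/(4\kappa).$$
There are at most $(\tau+1)J$ other terms. Since $\iota_n\le\Delta m_n$, each is at most $\Delta(\bar m+|\mu|+1+Y_n^2)$.

**Step 3: increments of the price.** We claim that for $1\le h\le\tau$,
$$\sum_n(\zeta_{n+h}-\zeta_n)^2\le hQ'_i,\qquad Q'_0=\Delta^2J,\quad Q'_1=Q_1+2\Delta^2,\tag{12}$$
where $i$ indicates the coarsening. By Jensen's inequality, it suffices to prove this with $\zeta_n$ replaced, inside the horizon, by $\lambda^i(n+s)-a_*$, for almost every $s\in(\frac12,1)$. Each break point lies in $h$ of the windows $(n+s,n+s+h)$. This proves the claim for $\lambda^0$.

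For $\lambda^1$, the windows containing $0$ or $N$ contribute at most $2h\Delta^2$. In any other window, a run lying between two jumps is shorter than $\tau$, so its value is $a_0$ or $a_3$. If the window has two jumps, they have opposite signs. If it has three or more, one of them has size $\Delta$. In every case the squared increment is at most the sum of the squared jumps in the window. This proves (12).

**Step 4: intermediate time scales.** For $|\nu|\le\pi$ define
$$\alpha_h(\nu)=\frac1h\sum_{k=0}^{h-1}e^{ik\nu},\qquad \psi(\nu)=\sum_{h=\ell}^{\tau}\frac{|1-e^{ih\nu}|^2}{h^2},\qquad \chi=\frac{|\alpha_\ell-\alpha_\tau|^2}{\psi}.$$
Let $H=\sum_{h=\ell}^\tau1/h=\Lambda+O(1)$. By (12) and Parseval's identity, $\frac1{2\pi}\int|\hat\zeta|^2\psi\le HQ_i'$.

Let $\hat w$ be the Fourier transform of $(w_n-\mu)_{0\le n<N+\tau}$. By the Cauchy–Schwarz inequality, the third sum in (11) has modulus at most $\sqrt{Q'_i}\,Z$, where
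$$Z^2=\frac{H}{2\pi}\int_{-\pi}^{\pi}\chi\,|\hat w|^2.$$
The spectral density $f(\nu)=\sum_{k\in\mathbb Z}r_ke^{ik\nu}$ is continuous, and $f(0)=\sigma^2$. By Fejér's theorem, $\mathbb EZ^2/N\to\frac H{2\pi}\int\chi f$.

We estimate this integral using $|\alpha_h-1|\le h|\nu|$ and $|\alpha_h|\le\min(1,\pi/(h|\nu|))$.

- For $|\nu|\le4/\tau$, $\psi$ is at least a constant times $\tau\nu^2$. Hence $\chi=O(\tau)$.
- For $|\nu|\ge1/\ell$, the terms $\ell\le h<2\ell$ give $\psi\ge(1-|\alpha_\ell|)/(2\ell)$, which is at least a constant times $1/\ell$. Hence $\chi=O(1/(\ell\nu^2))$.
- For $4/\tau\le|\nu|\le1/\ell$, use $\sum_{h\ge1}|1-e^{ih\nu}|^2/h^2=\pi|\nu|-\nu^2/2$. It gives $\psi\ge\pi|\nu|-\ell\nu^2-4/\tau\ge(\pi-2)|\nu|$. Hence
$$\chi\le\frac1{\pi|\nu|}+O\Big(\ell+\frac1{\tau\nu^2}\Big).$$

Every $O(\cdot)$ term has a bounded integral over its range. Since $1/\ell\to0$, we obtain
$$\lim_{N\to\infty}\frac{\mathbb EZ^2}N\le\frac{(\sigma^2+o(1))\Lambda^2}{\pi^2}+O(\Lambda).\tag{13}$$

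**Step 5: conclusion.** Let $g$ be the smallest positive $g_j$, so that $Q_0\ge g^2(J-2)$. Steps 1–4 give a variable $W\ge0$, with $\limsup_N\mathbb EW/N\le c_2/(\delta C)$, such that
$$\sum_ne_n\le\Delta\sqrt J\,Z-\frac{g^2C}{2\Delta}J+c_1\delta CJ+W,\tag{14}$$
$$\sum_ne_n\le\sqrt{Q_1'}\,Z-\frac{C}{2\Delta}Q_1'+c_1\delta CJ+W.\tag{15}$$
The left side of (14) is nonnegative. If $c_1\delta\le g^2/(4\Delta)$, it follows that $CJ\le c_3(Z^2/C+W)$. Substitute this into (15) and maximize over $Q_1'$:
$$\sum_ne_n\le\Big(\frac\Delta2+c_1c_3\delta\Big)\frac{Z^2}C+(1+c_1c_3\delta)W.$$
With (13), this gives $G^{\rm r}=O(\Lambda^2/C)$. If $X$ is unbounded, then $\Lambda\to\infty$. Letting $C\to\infty$ and then $\delta\to0$ gives the stated constant. ∎

## Appendix B: Proof of Lemma 3

We first show that a rare pattern can be included in a signal without changing its marginal law or any of its covariances.

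Cut time into blocks of $K$ stages, with a uniform phase. Let $(\xi_i)$ be a stationary zero-mean sequence, independent of the phase, with covariance $\gamma_j$ and spectral density $f_\xi$. A *realization of $\xi$* is a stationary sequence $w^\xi$ whose terms, given $\xi$ and the phase, are independent and have mean $\mu+\xi_i/K$ in block $i$. Let $P^\xi$ be its marginal law.

**Lemma 4.** *Assume A1 and A2, and let $0<\beta<\sigma^2$. There are $K$ and $\varepsilon>0$ with the following property. If a realization $w^\xi$ and a number $q>0$ satisfy*
$$qf_\xi\le\beta K,\qquad q\gamma_0\le\varepsilon,\qquad qP^\xi\le\varepsilon P,\tag{16}$$
*then some stationary sequence with marginal $P$ and autocovariance $r$ is a mixture in which $w^\xi$ has weight $q$.*

*Proof.* All $\ell^1$ norms below are over the lags $k\ge1$.

*Small corrections.* The antithetic coupling of two copies of $P$ has a negative covariance, which we write as $-2\varrho$. A mixture of the identical and independent couplings has covariance $+2\varrho$.

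For a lag $k$, cut time into groups of $2k$ stages with a uniform phase. Pair the positions at distance $k$ in each group, and use independent copies of one of these couplings for the pairs. The covariance is $\pm\varrho$ at lag $k$ and zero at all other positive lags. Mixing these sequences with an i.i.d. one realizes, with marginal $P$, every covariance sequence of $\ell^1$ norm at most $\varrho$.

*A block with the right covariance.* Choose $\delta\in(0,\frac12)$ with $\sigma^2-2\delta r_0>\beta$ and $(1-2\delta)^{-1}\le1+\delta_0$. Mixing the sequence in A2 with an i.i.d. one realizes the covariances $r_k/(1-2\delta)$, $k\ge1$.

Concatenate $K_2$ independent segments of length $K_1$ of this sequence, and apply a uniform cyclic rotation. Call the resulting vector $B$, its length $K=K_1K_2$, and its sum $S$. Each coordinate has law $P$, and $\mathbb E[B_t\mid S]=S/K$.

Put $r'_k=(1-k/K_1)^+r_k/(1-2\delta)$. In a sequence of such blocks with uniform phase, pairs within one block contribute the covariance
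$$r^B_k=(1-k/K)(r'_k+r'_{K-k})\qquad(1\le k<K),$$
and $r_k^B=0$ for $k\ge K$. Also $\operatorname{Var}S=K(r_0+2\sum_{k\ge1}r'_k)$.

Let $\Psi$ be nondecreasing and such that $\Psi(Z)$ has the law of $S$ for a standard Gaussian $Z$. Put $s=\mathbb E[Z\Psi(Z)]$. As $K_2\to\infty$, the central limit theorem shows that the standardized $\Psi(Z)$ tends to $Z$ almost surely. The second moments agree, so it also converges in $L^2$. Hence $s^2/\operatorname{Var}S\to1$. Taking $K_1$ and then $K_2$ large, we obtain
$$(1-2\delta)s^2\ge\beta K,\qquad \|(1-2\delta)r^B-r\|_1\le\delta\varrho/2.\tag{17}$$

*Cancelling the spectrum of $\xi$.* Let $\phi=qf_\xi/((1-2\delta)s^2)$, and let $\bar\phi$ be its mean over $[-\pi,\pi]$. By (16) and (17), $0\le\phi\le1$ and $\bar\phi\le\varepsilon/(\beta K)$.

Take a centered stationary Gaussian sequence $(Z_i)$ with spectral density $1+\bar\phi-\phi$. It has unit variance, and its correlations satisfy
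$$\rho_j=-\frac{q\gamma_j}{(1-2\delta)s^2}\quad(j\ne0),\qquad \sum_{j\ne0}\rho_j^2\le\frac1{2\pi}\int\phi^2\le\bar\phi.$$
Set $S_i=\Psi(Z_i)$. Given these sums, draw the blocks independently from the conditional law of $B$, and use a uniform phase. Call this sequence $w^B$. It has marginal $P$.

Entries of $w^B$ that lie $j\ge1$ blocks apart have covariance $\operatorname{Cov}(S_0,S_j)/K^2$. Expand $\Psi$ in orthonormal Hermite polynomials, with coefficients $s_l$. Then $s_1=s$ and $\operatorname{Cov}(S_0,S_j)=\sum_{l\ge1}s_l^2\rho_j^l$. Therefore
$$|(1-2\delta)\operatorname{Cov}(S_0,S_j)+q\gamma_j|\le\rho_j^2\operatorname{Var}S.\tag{18}$$

*Assembly.* Take $\varepsilon<\delta$. Give weight $1-2\delta$ to $w^B$, weight $q$ to $w^\xi$, and weight $\delta-q$ to an i.i.d. sequence with law $(\delta P-qP^\xi)/(\delta-q)$. All three have mean $\mu$, and their weighted marginals sum to $(1-\delta)P$.

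Two stages at distance $k$ lie $j$ blocks apart with probability $p_j(k)=(1-|k/K-j|)^+$. The weighted covariance at lag $k\ge1$ is thus
$$(1-2\delta)r_k^B+\frac{p_0(k)\,q\gamma_0}{K^2}+\sum_{j\ge1}\frac{p_j(k)}{K^2}\big[(1-2\delta)\operatorname{Cov}(S_0,S_j)+q\gamma_j\big].$$
We have $\sum_kp_j(k)\le K$. By (16) and (18), the last two terms have $\ell^1$ norm $O(\varepsilon)$, with a constant independent of $\xi$. For small $\varepsilon$, the whole expression is therefore within $\delta\varrho$ of $r$. A small correction, given the remaining weight $\delta$, cancels the difference exactly. ∎

We now prove Lemma 3. Take $K$ and $\varepsilon$ from Lemma 4, write $\Lambda=\Lambda_C$, and set
$$b'=\frac{\eta\,b_C}{2\Lambda^{3\omega}},\qquad \ell=\Big\lceil\frac C{b'}\Big\rceil,\qquad \tau=\Big\lceil\frac C{\Lambda^2}\Big\rceil,\qquad T=\Big\lceil\frac C\Lambda\Big\rceil,\qquad M=\lceil\Lambda\rceil.$$
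Then $b'\to\infty$, $\ell\to\infty$ and $\ln(\tau/\ell)\sim\Lambda$.

**Step 1: a pulse.** For $t\in\mathbb Z$ let
$$v(t)=\operatorname{sgn}(t)\Big(\frac1{\max(|t|,\ell)}-\frac1\tau\Big)^+,\qquad h=\sum_{t\ge1}v(t)=\sum_{\ell<t\le\tau}\frac1t\sim\Lambda.$$
Its Fourier transform is $\hat v=i(F_\tau-F_\ell)$, where
$$F_n(\nu)=2\sum_{t\ge1}(1-t/n)^+\frac{\sin t\nu}{t}.$$
This is a Fejér mean of the sawtooth function $\pi-\nu$ on $(0,2\pi)$, so $F_n\le\pi$. The Fejér–Jackson inequality [14] states that $\sum_{t=1}^n\sin(t\nu)/t\ge0$ on $[0,\pi]$ for every $n$. Hence $F_n\ge0$ there, and $|\hat v|\le\pi$. Since $|tv(t)|\le1$, we also have $|\hat v(\nu)|\le2\tau|\nu|$.

**Step 2: the pattern.** Group the blocks into independent frames of $3TM$ blocks, with a uniform phase. In each frame, choose independent centers $t_j$ uniformly from $\{(3j+1)T,\dots,(3j+2)T-1\}$, for $0\le j<M$. With one independent fair sign per frame, put
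$$\xi_i=\pm\frac Ch\sum_{j=0}^{M-1}(-1)^jv(i-t_j).$$
The pulses are disjoint and stay inside the frame. With $\alpha_T$ as in Appendix A, independence of the centers gives
$$\mathbb E\Big|\sum_j(-1)^je^{i\nu t_j}\Big|^2\le M+M^2|\alpha_T(\nu)|^2.$$
Different frames are uncorrelated, so
$$f_\xi\le\frac{C^2|\hat v|^2(1+M|\alpha_T|^2)}{3Th^2}\le\bar f:=\frac{\pi^2C^2}{3Th^2}\Big(1+\frac{4M\tau^2}{T^2}\Big).$$
Choose
$$q=\frac{\beta K}{\bar f}\sim\frac{3\beta KT\Lambda^2}{\pi^2C^2}\to0.\tag{19}$$
The first condition in (16) holds. Since $\sum_tv(t)^2\le4/\ell$, we have $q\gamma_0=O(1/\ell)$. The second condition therefore holds for large $C$.

**Step 3: the realization.** Let $P_\pm$ be $P$ conditioned on $\pm(w-\mu)\ge b'$, and let $h_\pm\ge b'$ be the mean of $|w-\mu|$ under $P_\pm$. For large $C$, $|\xi_i|/K\le C/\ell\le b'$.

In block $i$, draw each request independently. Use $P_\pm$ with probability $|\xi_i|/(Kh_\pm)$, where $\pm$ is the sign of $\xi_i$, and use $P$ otherwise. This is a realization of $\xi$. With $R_\pm=\mathbb E[|w_0-\mu|;\ \pm(w_0-\mu)\ge b']$, it satisfies
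$$P^\xi\le\Big(1+\frac{\mathbb E|\xi_0|}{K}\Big(\frac1{R_+}+\frac1{R_-}\Big)\Big)P.$$
By A1 and (3), for large $C$,
$$\frac{R_\pm}{\eta\min(p,1-p)}\ge R\Big(\frac{b'+|\mu|}\eta\Big)\ge R\Big(\frac{b_C}{\Lambda^{3\omega}}\Big)\ge\frac{\Lambda^3}C.$$
On the other hand, $q\,\mathbb E|\xi_0|=2qC/(3T)=O(\Lambda^2/C)$. Thus $qP^\xi\le o(1)P$, which is the third condition in (16).

Apply Lemma 4 and take $(m_n)$ independent of the resulting sequence. This gives a signal in $\mathcal S$.

**Step 4: the cost.** By (1), on any stretch of stages, every feasible control with capacity at most $C$ satisfies
$$\sum O_n\ge\sum(w_n-m_n)-C,\qquad \sum D_n\ge\sum(-w_n-m_n)-C.\tag{20}$$

Consider the component $w^\xi$, and call the blocks $t_j+1,\dots,t_{j+1}$ a *swing*. A swing lasts at most $4TK$ stages. The sum of $\xi$ over it is $2C$ or $-2C$, with equal probability. Condition on the pattern and take expectations in (20). The expected overflow in the first case, and the expected deficit in the second, is at least
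$$C-4TK(|\mu|+\bar m)=(1-o(1))C.$$
The corresponding prices in (2) are $a_*-a_0$ and $a_3-a_*$, whose average is $\Delta/2$.

Each frame has $3TMK$ stages and $M-1$ disjoint swings. All other contributions to the excess cost are nonnegative. By (19),
$$G\ge(1-o(1))\,q\,\frac{M-1}{3TMK}\,\frac{\Delta C}2=(1-o(1))\frac{\Delta\beta\Lambda^2}{2\pi^2C}.\qquad∎$$

## Appendix C: Proof of Proposition 2

Choose $s>0$ such that $p_s=\Pr(|w_0|\ge\bar m+s)>0$. In both lower bounds, take $(m_n)$ independent of $(w_n)$. By (20), holding one draw from $P$ for $n$ stages causes an expected deficit plus overflow of at least $p_s(ns-C)^+$.

(a) Here $\Lambda_C$ is bounded, so Lemma 2 gives the upper bound.

For the lower bound, apply Lemma 4 with $\beta=\sigma^2/2$. Hold independent draws from $P$ over frames of $T=\lceil2C/s\rceil$ blocks, with a uniform phase. This is a realization of the sequence $\xi$ equal to $K$ times the centered draw. It has $P^\xi=P$, $\gamma_0=K^2r_0$ and $f_\xi\le K^2r_0T$. The weight $q=\beta/(Kr_0T)\asymp1/C$ satisfies (16) for large $C$. This component leaves at least $p_ss/2$ unserved per stage in expectation, which proves the claim.

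(b) Here $V_j(n)=O(n^{2-\gamma})$. Proposition 1 with $2^L\asymp C$ gives the upper bound.

For the lower bound, $r$ is convex and tends to zero, so
$$\Pr(\Theta>k)=\frac{r_k-r_{k+1}}{r_0-r_1}$$
defines a positive integer variable $\Theta$ with finite mean. Take a stationary renewal partition of time with interval lengths distributed as $\Theta$, and hold an independent draw from $P$ on each interval. The covariance at lag $k$ is $r_0\,\mathbb E(\Theta-k)^+/\mathbb E\Theta=r_k$, so the signal lies in $\mathcal S$. Its expected unserved energy per stage is at least
$$p_ss\,\frac{\mathbb E(\Theta-\lceil C/s\rceil)^+}{\mathbb E\Theta}=p_ss\,\frac{r_{\lceil C/s\rceil}}{r_0}\asymp C^{-\gamma}.\qquad∎$$
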